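# Optimal Sample Complexity for Bilevel Optimization over Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In incentive design and related forms of bilevel reinforcement learning, an upper-level (UL) learner tunes the reward of a lower-level (LL) entropy-regularized zero-sum Markov game and is judged at the resulting equilibrium. Zheng, King and Lu (2026) showed that $\tilde O(\epsilon^{-3})$ samples suffice to bring the squared hypergradient norm below $\epsilon$. When the LL has a single policy, the best known rate is $\tilde O(\epsilon^{-2})$. We show that under the assumptions of Zheng et al. the optimal rate is $\Theta(\epsilon^{-7/4})$, and that only $\Theta(\epsilon^{-1})$ of these samples have to come from the game. Our algorithm, Shapley–adjoint descent (SHAD), runs for $O(\epsilon^{-1})$ iterations. It needs neither a Polyak–Łojasiewicz (PŁ) condition nor a lower bound on action probabilities. It is also optimal for smooth UL objectives ($\epsilon^{-2}$), for mean-squared smooth UL oracles ($\epsilon^{-3/2}$), and for return and preference objectives ($\epsilon^{-1}$). A model-free version attains the first three of these four total rates.

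**Table 1.** Samples needed for $\mathbb E\|\nabla F\|^2\le\epsilon$. Cases (A)–(D) are defined in Section 3. The symbol $\Theta$ indicates a matching lower bound. Methods marked † allow continuous states, under further assumptions.

| Algorithm | LL problem | UL condition | LL samples | Total samples |
|---|---|---|---|---|
| Gaur et al. (2025)† | Max | penalty PŁ | $\tilde O(\epsilon^{-3})$ | $\tilde O(\epsilon^{-3})$ |
| Saxena et al. (2026)† | Max | trajectory loss | $\tilde O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-2})$ |
| Gaur et al. (2026)† | Max | trajectory loss | $\tilde O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-2})$ |
| PANDA (Zheng et al., 2026) | Min–Max | (B) and penalty PŁ | $\tilde O(\epsilon^{-3})$ | $\tilde O(\epsilon^{-3})$ |
| **SHAD** | Min–Max | (A) smooth | $\Theta(\epsilon^{-1})$ | $\Theta(\epsilon^{-2})$ |
| **SHAD** | Min–Max | (B) Lipschitz Hessian | $\Theta(\epsilon^{-1})$ | $\Theta(\epsilon^{-7/4})$ |
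| **SHAD** | Min–Max | (C) mean-squared smooth | $\Theta(\epsilon^{-1})$ | $\Theta(\epsilon^{-3/2})$ |
| **SHAD** | Min–Max | (D) return or trajectory loss | $\Theta(\epsilon^{-1})$ | $\Theta(\epsilon^{-1})$ |

## 1 Introduction

Bilevel reinforcement learning (BRL) models a designer who chooses a reward while anticipating how agents will respond to it. When two agents compete, their response is the equilibrium of a zero-sum Markov game. Zheng et al. (2026) call this problem bilevel optimization over saddle points of Markov games (BOSMG). Their algorithm PANDA penalizes the Nikaido–Isoda gap and finds an $\epsilon$-stationary point with $\tilde O(\epsilon^{-3})$ samples.

The penalty has two costs. Its weight must be of order $\epsilon^{-1/2}$, which magnifies the sampling noise, so each of the $\epsilon^{-1}$ iterations consumes $\epsilon^{-2}$ trajectories. The analysis also assumes that the penalized objective is PŁ and that all action probabilities stay above a fixed floor.

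For general bilevel problems with noisy first-order oracles, the rate $\epsilon^{-3}$ cannot be improved (Gu et al., 2026). A Markov game offers more than noisy gradients, however. Its transition kernel does not depend on the designer's choice, so one observed transition is informative about every reward. This raises the following question:

> *How many samples does BOSMG require, and how many of them must come from the game?*

### 1.1 Related Works

All rates below refer to the squared gradient norm.

**Bilevel Optimization.** With first-order oracles and LL smoothness of order $p$, the optimal rate is $\epsilon^{-2-1/p}$ (Gu et al., 2026; Pan and Yang, 2026). Stochastic second-order oracles give rates of order $\epsilon^{-2}$, also when the LL is a contraction (Grazzi et al., 2023). With smooth samples they give $\epsilon^{-3/2}$ (Khanduri et al., 2021). Updating the LL variable, an adjoint variable and the UL variable together, as we do, follows Dagréou et al. (2022).

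**Bilevel Reinforcement Learning.** For one policy, Yang et al. (2025) differentiate the soft Bellman equation and give an algorithm for known models as well as a sample-based one. Gaur et al. (2025) prove an $\tilde O(\epsilon^{-3})$ bound. Saxena et al. (2026) and Gaur et al. (2026) improve it to $\tilde O(\epsilon^{-2})$ without a PŁ condition on the UL objective. The last three papers treat continuous states, which we do not. None of the four treats games.

**Zero-Sum Markov Games.** The fixed-point description of the equilibrium is due to Shapley (1953). Ling et al. (2018) differentiate regularized equilibria implicitly. Wang et al. (2023) and Shen et al. (2025) give deterministic guarantees for BOSMG. Reusing one empirical kernel for different rewards is familiar from model-based equilibrium computation (Zhang et al., 2020). We use it for hypergradients along an adaptively chosen path.

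**Single-Level Stochastic Optimization.** We use the recursive estimator of Nguyen et al. (2017) and Fang et al. (2018). We also use implicit gradient transport (Arnold et al., 2019), which Cutkosky and Mehta (2020) combined with normalized steps to obtain the rate $\epsilon^{-7/4}$. Our LL variables do not take normalized steps, so we adapt the transport weight and the batch size to their movement. Our UL lower bounds are inherited from Carmon et al. (2020) and Arjevani et al. (2020, 2023).

### 1.2 Main Contributions of This Work

- We lower the sample complexity of BOSMG from $\tilde O(\epsilon^{-3})$ to $O(\epsilon^{-7/4})$, with the same sampling access and fewer assumptions. The number of game transitions drops to $O(\epsilon^{-1})$.
- For return and preference objectives we obtain $O(\epsilon^{-1})$ samples in total. On finite state spaces this improves on $\tilde O(\epsilon^{-2})$ even for a single policy.
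- We remove the PŁ condition and the policy floor. Our constants are polynomial in the inverse regularization strength.
- We prove that $\Omega(\epsilon^{-1})$ transitions are necessary, and that every total rate above is optimal in $\epsilon$.

## 2 Bilevel Optimization over Zero-Sum Markov Games

### 2.1 The Regularized Game at LL

The game has $S$ states, $A$ actions for the min-player and $B$ actions for the max-player. We write $i=(s,a,b)$ for one of the $N=SAB$ triples. The reward $r_x\in\mathbb R^N$ depends on $x\in\mathbb R^d$. The unknown kernel $P$ is an $N\times S$ stochastic matrix, $\rho$ is the initial distribution, and $\gamma\in(0,1)$ is the discount factor.

Policies are tabular softmax policies $\mu_s=\mathrm{sm}(\phi_s)$ and $\nu_s=\mathrm{sm}(\psi_s)$, with logits $\theta=(\phi,\psi)$. With $H$ the entropy and $\tau_\phi,\tau_\psi>0$, the LL objective is
$$J(x,\phi,\psi)=\mathbb E\sum_{t\ge0}\gamma^t\big[r_x(s_t,a_t,b_t)-\tau_\phi H(\mu_{s_t})+\tau_\psi H(\nu_{s_t})\big],\qquad s_0\sim\rho .$$
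The problem $\min_\phi\max_\psi J$ has a unique equilibrium policy pair (Zheng et al., 2026, Proposition 1). Let $\theta^*(x)$ be logits of this pair. BOSMG is the problem
$$\min_x F(x):=f(x,\theta^*(x)).$$
As in Zheng et al., $f$ depends on the logits only through the policies, so the choice of logits is immaterial.

The sampling access is also theirs. The learner may query stochastic gradients of $f$. It may run episodes from $\rho$ under policies of its choice, and it sees $r_x(i)$ and $\nabla r_x(i)$ at the visited triples. We charge each episode its number of transitions, and at least one.

### 2.2 Fixed-Point Reformulation of BOSMG

A table $Q\in\mathbb R^N$ defines at each state the matrix game
$$v(Q)(s)=\min_\mu\max_\nu\ \mu^\top Q_s\nu-\tau_\phi H(\mu)+\tau_\psi H(\nu).$$
Its saddle point has logits $\theta(Q)$, defined as the unique solution of
$$\tau_\phi\phi_s+Q_s\,\mathrm{sm}(\psi_s)=0,\qquad \tau_\psi\psi_s-Q_s^\top\mathrm{sm}(\phi_s)=0. \tag{1}$$
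For the corresponding policies, let $\Pi(Q)$ be the $S\times N$ stochastic matrix with $(\Pi(Q)E)(s)=\mu_s^\top E_s\nu_s$. Put $\Sigma_\mu=\mathrm{diag}(\mu)-\mu\mu^\top$ and
$$\mathcal M_s=\begin{pmatrix}\tau_\phi I&Q_s\Sigma_{\nu_s}\\-Q_s^\top\Sigma_{\mu_s}&\tau_\psi I\end{pmatrix}.$$
We show in Appendix B that $\mathcal M_s$ is invertible, that $\theta(\cdot)$ is smooth, and that
$$\big(D\theta(Q)^\top g\big)_s=-p\,\nu_s^\top+\mu_s\,p'^\top,\qquad\text{where }(p,p')=\mathcal M_s^{-\top}g_s. \tag{2}$$
Define
$$\begin{aligned}
\mathcal T(x,Q)&=r_x+\gamma Pv(Q),\\
\mathcal U(x,Q,w)&=D\theta(Q)^\top\nabla_\theta f(x,\theta(Q))+\gamma\,\Pi(Q)^\top P^\top w,\\
\mathcal G(x,Q,w)&=\nabla_xf(x,\theta(Q))+\textstyle\sum_i w(i)\nabla r_x(i).
\end{aligned}$$

**Proposition 1.** *Suppose $r$ and $f$ are continuously differentiable. The Shapley equation $Q=\mathcal T(x,Q)$ has a unique solution $Q^*(x)$. The adjoint equation $w=\mathcal U(x,Q^*(x),w)$ has a unique solution $w^*(x)$. One may take $\theta^*(x)=\theta(Q^*(x))$, and*
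$$\nabla F(x)=\mathcal G(x,Q^*(x),w^*(x)).$$

We use this choice of $\theta^*$ from now on. The unknown kernel enters only through the products $PV$ and $P^\top w$, and no penalty weight multiplies them.

### 2.3 Shapley–Adjoint Descent

SHAD maintains a triple $(x_t,Q_t,w_t)$. Write $\theta_t=\theta(Q_t)$, $V_t=v(Q_t)$ and $z_t=(x_t,\theta_t)$. It uses two sampling tools.

A *sweep* runs one-step episodes with uniform actions until every triple has appeared, and records the first successor of each triple. This gives a random $0$–$1$ stochastic matrix $\tilde P$ with mean $P$. It also reveals every $r_x(i)$ and $\nabla r_x(i)$.

The *recursive estimator* tracks targets $X_t$ when one random seed $\xi$ gives unbiased estimates $X_t(\xi)$ and $X_{t-1}(\xi)$ of two consecutive targets. Let $k=\lceil\epsilon^{-1/2}\rceil$. If $k$ divides $t$, then $\hat X_t$ is the mean of $n$ fresh samples $X_t(\xi)$. Otherwise $\hat X_t$ is $\hat X_{t-1}$ plus the mean of $n'$ fresh differences $X_t(\xi)-X_{t-1}(\xi)$.

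Each iteration has three steps. Batch sizes are given in Appendix C.3.

**Step 1: Transition products.** We estimate $(PV_t,P^\top w_t)$ by $(u_t,y_t)$ in one of two ways.

- *Stored kernel.* Average $n$ sweeps once, at the start, to form $\hat P$. Use $(\hat PV_t,\hat P^\top w_t)$ at every iteration.
- *Model-free.* Apply the recursive estimator with sweeps as seeds and samples $(\tilde PV_t,\tilde P^\top w_t)$. Each sweep is discarded after use.

**Step 2: UL gradient.** We estimate $\nabla f(z_t)$ by $g_t=(g_t^x,g_t^\theta)$, according to the four cases of Section 3. Case (A) uses a minibatch mean, (C) uses the recursive estimator, and (D) uses a plug-in objective built once. In case (B), we fix a constant $\alpha>0$, set $\beta_0=1$ and $z_{-1}=z_0$, and use
$$\begin{aligned}
\beta_t&=\min\Big\{1,\ \epsilon^{1/4}+\frac{\|z_t-z_{t-1}\|}{\alpha\,\epsilon^{1/4}}\Big\}\qquad(t\ge1),\\
g_t&=(1-\beta_t)g_{t-1}+\beta_t\,\bar G_t\Big(z_t+\frac{1-\beta_t}{\beta_t}(z_t-z_{t-1})\Big).
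\end{aligned}\tag{3}$$
Here $\bar G_t$ is a mean of fresh stochastic gradients, with a batch size that grows linearly in $\beta_t$.

**Step 3: Joint update.** We apply each fixed-point map once and take one gradient step. Below, $\mathrm{clip}_c$ truncates each coordinate to $[-c,c]$, and the radii $R,W$ are defined in Section 3.1.

> **Algorithm 1 (SHAD).** Input: $x_0$, step size $\eta$, tolerance $\iota$, horizon $T$. Set $Q_0=0$ and $w_0=0$.
>
> For $t=0,\dots,T-1$:
> 1. Form $(u_t,y_t)$ and $g_t$. Run one more sweep to read $r_{x_t}$ and $\sum_iw_t(i)\nabla r_{x_t}(i)$.
> 2. Choose $Q_{t+1}$ within $\iota$ of $\mathrm{clip}_{R-1}(r_{x_t}+\gamma u_t)$ in the sup norm.
> 3. Set $w_{t+1}=\mathrm{clip}_W\big(D\theta(Q_t)^\top g_t^\theta+\gamma\,\Pi(Q_t)^\top y_t\big)$.
> 4. Set $x_{t+1}=x_t-\eta\ell_t$, where $\ell_t=g_t^x+\sum_iw_t(i)\nabla r_{x_t}(i)$.
>
> Output $(x_t,\theta_t)$ for a uniformly random $t<T$.

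**Remark 1.** No second derivative of $f$ or $r$ is queried. The tolerance $\iota$ allows the matrix games to be solved in $O(\log\epsilon^{-1})$ sample-free steps (Appendix B.3). After eliminating one block, the system in (2) has size $\min\{A,B\}$. The model-free version therefore uses $O(SAB+d)$ memory.

## 3 Theoretical Analysis of SHAD

**Assumption 1.** For all $i$ and $x$, we have $|r_x(i)|\le B_r$ and $\|\nabla r_x(i)\|\le C_r$, and $\nabla r_x(i)$ is $L_r$-Lipschitz in $x$. Also $\min_s\rho(s)\ge\delta_\rho>0$.

**Assumption 2.** The gradient $\nabla f$ is $L_f$-Lipschitz, $\|\nabla_\theta f\|\le C_f$, and $F(x_0)-\inf F\le\Delta$.

**Assumption 3.** The UL is accessed in one of the following ways.

- **(A)** An oracle returns $G(z;\xi)$ with mean $\nabla f(z)$ and variance at most $\sigma^2$.
- **(B)** As in (A), and $\nabla^2f$ is $L_2$-Lipschitz.
- **(C)** As in (A), but a seed may be used at two points, and $\mathbb E\|G(z;\xi)-G(z';\xi)\|^2\le\bar L^2\|z-z'\|^2$.
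- **(D)** The objective is a finite sum $f(x,\theta)=\sum_jc_x(j)\Lambda_j(\mu,\nu,P')$. Here $P'$ is a finite list of unknown distributions on finite sets, each of which can be sampled at $O(1)$ expected cost. The costs $c_x(j)$ are known, bounded, Lipschitz and smooth in $x$. The weights $\Lambda_j$ are known and are $C^2$ on a neighborhood of the product of simplices.

**Remark 2.** The setting of Zheng et al. is case (B), with their quantity $\Delta_F$ bounded by $\Delta$. They further assume that the penalized objective is PŁ, that $\nabla^2J$ is Lipschitz, and that all action probabilities are at least some $\delta_\pi>0$. We use none of these. Their constants grow with $1/\delta_\pi$, which exceeds $e^{1/\tau_\phi}$ already when the min-player chooses between the rewards $0$ and $1$.

**Remark 3.** Case (D) includes discounted or finite-horizon returns in a finite environment with a full-support initial law. There $\Lambda$ is the occupancy measure, and $P'$ lists the initial law and the rows of the kernel, which are sampled by sweeps. Both experiments of Zheng et al. use return objectives. Case (D) also includes the expected loss of a fixed number of finite trajectories with a finite-valued label, such as the Bradley–Terry loss. There $P'$ is the law of the labeled tuple $j$ under uniform play, and $\Lambda_j$ is $P'(j)$ times the importance weight of $j$.

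The notation $O(\cdot)$ hides polynomials in $S,A,B,(1-\gamma)^{-1},\tau_\phi^{\pm1},\tau_\psi^{\pm1}$ and the regularity constants above. In case (D) it also hides a constant depending on $c$, $\Lambda$ and the cost of sampling $P'$. Sample bounds never depend on $d$.

### 3.1 Properties of the Equilibrium Map

Put $\Gamma=(1-\gamma)^{-1}$ and $\tau=\min\{\tau_\phi,\tau_\psi\}$, and define
$$R=1+\Gamma(B_r+\tau_\phi\log A+\tau_\psi\log B),\qquad \chi=\frac1\tau\Big(1+\frac{2R}\tau\Big),$$
$$K_1=\sqrt{S(A+B)}\,\chi,\qquad W=\Gamma K_1C_f .$$
The first lemma replaces the policy floor. Equilibrium probabilities can be exponentially small, but the logits are polynomially well conditioned.

**Lemma 1.** *Let $\|Q\|_\infty,\|Q'\|_\infty\le R$ and $\|E\|_\infty\le1$. Then $\|D\theta(Q)E\|_\infty\le\chi$, and*
$$\begin{aligned}
\|(D\theta(Q)-D\theta(Q'))E\|_\infty&\le\chi^2(2+3R\chi)\|Q-Q'\|_\infty,\\
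\|(\Pi(Q)-\Pi(Q'))E\|_\infty&\le2\chi\|Q-Q'\|_\infty .
\end{aligned}$$

We measure $Q$ and $V$ in $\ell_\infty$, $w$ in $\ell_1$, and $x$ and $\theta$ in the Euclidean norm.

**Lemma 2.** *Under Assumptions 1 and 2, $\|Q^*(x)\|_\infty\le R-1$ and $\|w^*(x)\|_1\le W$. There is a constant $M\ge\max\{\Gamma,R,W,K_1\}$, polynomial in the problem constants, with the following properties.*

1. *The maps $Q^*$, $w^*$ and $\nabla F$ are $M$-Lipschitz.*
2. *The maps $\theta$, $\mathcal U$ and $\mathcal G$ are $M$-Lipschitz in each argument on $\{\|Q\|_\infty\le R,\ \|w\|_\infty\le W\}$.*

Define the estimation errors and the movement of the iterates by
$$e_t^{L}=\|u_t-PV_t\|_\infty+\|y_t-P^\top w_t\|_1,\qquad e_t^{U}=\|g_t-\nabla f(z_t)\|,$$
$$D_t=\|z_{t+1}-z_t\|+\|V_{t+1}-V_t\|_\infty+\|w_{t+1}-w_t\|_1 .$$

**Lemma 3.** *Under Assumptions 1 and 2, let $\eta=1/(12M^5)$ and $K=4000M^{10}$. Every run of Algorithm 1, with arbitrary estimates, satisfies*
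$$\sum_{t<T}\Big(\|\nabla F(x_t)\|^2+\|\theta_t-\theta^*(x_t)\|^2+D_t^2\Big)\le K\Big(1+\Delta+\sum_{t<T}\big[(e^L_t)^2+(e^U_t)^2+\iota^2\big]\Big).$$

This inequality holds pathwise, so the errors may be biased and the data may be reused. It also controls the movement $D_t$, which pays for the variance-reduced estimators.

### 3.2 Convergence Results of SHAD

**Theorem 1.** *Suppose Assumptions 1–3 hold, and let $\epsilon\in(0,1]$. Take $\eta$ and $K$ as in Lemma 3, and set*
$$\zeta=\frac1{8K},\qquad\iota=\sqrt{\zeta\epsilon},\qquad T=\Big\lceil\frac{4K(1+\Delta)}\epsilon\Big\rceil .$$
*With the estimator parameters of Appendix C.3, Algorithm 1 satisfies*
$$\frac1T\sum_{t<T}\mathbb E\Big[\|\nabla F(x_t)\|^2+\|\theta_t-\theta^*(x_t)\|^2\Big]\le\epsilon .$$
*The expected number of LL transitions is $O(\delta_\rho^{-1}\epsilon^{-1})$ with the stored kernel, and $O(\delta_\rho^{-1}\epsilon^{-3/2})$ in the model-free version. The expected number of UL samples is*
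$$\text{(A) }O(\epsilon^{-1}+\sigma^2\epsilon^{-2}),\qquad\text{(B) }O(\epsilon^{-1}+\sigma^2\epsilon^{-7/4}),$$
$$\text{(C) }O\big((1+\sigma^2)\epsilon^{-3/2}\big),\qquad\text{(D) }O(\epsilon^{-1}).$$

**Theorem 2.** *Fix the constants in Assumptions 1–3, other than $\delta_\rho$, at a sufficiently large numerical value. Let $\delta_\rho\le1/3$ and $\epsilon\le112^{-2}$. Fix one of the cases (A)–(D). Consider any adaptive randomized algorithm whose output satisfies $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon$ on every instance of that case.*

1. *On some instance with $d=1$, three states and a known $f$, it uses $\Omega(\delta_\rho^{-1}\epsilon^{-1})$ LL episodes in expectation.*
2. *In cases (A), (B) and (C), on some instance of sufficiently large dimension $d$, it uses respectively $\Omega(\epsilon^{-2})$, $\Omega(\epsilon^{-7/4})$ and $\Omega(\epsilon^{-3/2})$ UL samples in expectation. The instances for (B) satisfy all the assumptions of Zheng et al.*

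**Corollary 1.** *Among bounds independent of $d$, the optimal total sample complexity of BOSMG is $\Theta(\epsilon^{-2})$, $\Theta(\epsilon^{-7/4})$, $\Theta(\epsilon^{-3/2})$ and $\Theta(\epsilon^{-1})$ in cases (A)–(D), respectively. Under the assumptions of Zheng et al. it is $\Theta(\epsilon^{-7/4})$. The model-free version attains the optimum in (A)–(C).*

**Remark 4.** Taking $B=1$ gives the same results for tabular single-policy BRL.

## 4 Concluding Remarks

We have determined how the sample complexity of BOSMG depends on the accuracy. Learning the game costs $\Theta(\epsilon^{-1})$ transitions, the same order as estimating a mean. Any further cost comes from the UL oracle and matches that of single-level optimization.

Our results are theoretical and concern finite games. The polynomial factors in $S,A,B,\Gamma$ and $1/\tau$ have high degree, and we have not optimized them. Finding their sharp form, and extending the rates to function approximation, remain open.

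## Appendix A. Preliminaries

For tables, $\|\cdot\|_\infty$ is the largest absolute entry. An unmarked vector norm is Euclidean. A stochastic matrix is nonexpansive in $\ell_\infty$, and its transpose is nonexpansive in $\ell_1$. Clipping is nonexpansive in both norms.

The Jacobian of the softmax is $\Sigma_\mu$, and $p^\top\Sigma_\mu p'=\mathrm{Cov}_\mu(p,p')$. We have
$$\|\Sigma_\mu p\|_1\le\|p\|_\infty,\qquad\|(\Sigma_\mu-\Sigma_{\mu'})p\|_1\le3\|\mu-\mu'\|_1\|p\|_\infty. \tag{4}$$
The first bound holds because $\|\Sigma_\mu p\|_1=\mathbb E_\mu|p-\mathbb E_\mu p|\le(\mathrm{Var}_\mu p)^{1/2}$. The second follows by expanding the difference. In particular, the softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$.

For a scalar sequence write $|q|=(\sum_{t<T}q_t^2)^{1/2}$. For nonnegative sequences, the triangle inequality gives
$$q_{t+1}\le\gamma q_t+c_t\ \text{ for all }t\quad\Longrightarrow\quad|q|\le\Gamma(q_0+|c|). \tag{5}$$

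## Appendix B. Proofs in Section 2

### B.1 Regularized Matrix Games

Fix a state and drop its index. The objective is strictly convex–concave, so it has a unique saddle point. The best responses are $\mathrm{sm}(-Q\nu/\tau_\phi)$ and $\mathrm{sm}(Q^\top\mu/\tau_\psi)$. Hence (1) has exactly one solution.

**Lemma B.1.** *The matrix $\mathcal M$ is invertible, with $\|\mathcal M^{-1}\|_{\infty\to\infty}\le\tau^{-1}(1+2\|Q\|_\infty/\tau)$. The maps $\theta$ and $v$ are smooth, and*
$$D\theta(Q)E=\mathcal M^{-1}(-E\nu,\ E^\top\mu),\qquad Dv(Q)E=\mu^\top E\nu. \tag{6}$$

*Proof.* Suppose $\mathcal M(p,p')=(c,c')$, and let $C=\|(c,c')\|_\infty$. Multiply the two block equations by $p^\top\Sigma_\mu$ and $p'^\top\Sigma_\nu$, and add them. The terms containing $Q$ cancel, leaving
$$\tau_\phi\mathrm{Var}_\mu p+\tau_\psi\mathrm{Var}_\nu p'=\mathrm{Cov}_\mu(p,c)+\mathrm{Cov}_\nu(p',c').$$
With $Z^2=\mathrm{Var}_\mu p+\mathrm{Var}_\nu p'$, Cauchy–Schwarz gives $\tau Z^2\le2CZ$. Thus $Z\le2C/\tau$.

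Entry $a$ of $Q\Sigma_\nu p'$ equals $\mathrm{Cov}_\nu(Q(a,\cdot),p')$, so its absolute value is at most $\|Q\|_\infty Z$. The first block equation now yields $\tau\|p\|_\infty\le C+2C\|Q\|_\infty/\tau$. The second yields the same bound for $p'$. This proves invertibility and the norm bound.

The Jacobian of (1) in $(\phi,\psi)$ is $\mathcal M$. The implicit function theorem therefore gives smoothness and the formula for $D\theta$. Transposing that formula gives (2).

Finally, let $(\mu',\nu')$ be the saddle point for $Q+E$. The saddle inequalities for the two games give
$$\mu'^\top E\nu\le v(Q+E)-v(Q)\le\mu^\top E\nu'.$$
The formula for $Dv$ follows by continuity of the saddle point. ∎

Thus $Dv=\Pi$, and $v$ is nonexpansive in $\ell_\infty$.

### B.2 Proof of Proposition 1

The map $\mathcal T$ is a $\gamma$-contraction in $Q$ for $\ell_\infty$. The map $\mathcal U$ is a $\gamma$-contraction in $w$ for $\ell_1$. Both fixed points therefore exist and are unique.

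Let $V^*=v(Q^*)$, and let $(\mu^*,\nu^*)$ have logits $\theta(Q^*)$. Let $\mathcal B_{\mu,\nu}$ be the regularized evaluation operator of a policy pair. The statewise saddle property says that
$$\mathcal B_{\mu^*,\nu}V^*\le V^*\le\mathcal B_{\mu,\nu^*}V^*\qquad\text{for all }\mu,\nu.$$
These operators are monotone contractions. Iterating them gives $V^{\mu^*,\nu}\le V^*\le V^{\mu,\nu^*}$, so $(\mu^*,\nu^*)$ is the equilibrium.

The matrix $I-\gamma P\Pi(Q^*)$ is invertible. By the implicit function theorem, $DQ^*=(I-\gamma P\Pi)^{-1}Dr_x$. The chain rule gives
$$\nabla F=\nabla_xf+Dr_x^\top(I-\gamma\Pi^\top P^\top)^{-1}D\theta^\top\nabla_\theta f=\nabla_xf+Dr_x^\top w^*.\qquad∎$$

### B.3 Solving the Matrix Games

This subsection concerns computation only. Suppose $(\phi,\psi)$ leaves residuals $(c,c')$ in (1) for a matrix $Q$. For $Q'=Q-c\mathbf 1^\top+\mathbf 1c'^\top$, both residuals are constant vectors. So $(\mathrm{sm}(\phi),\mathrm{sm}(\psi))$ is the exact saddle point of $Q'$, and it determines $\theta(Q')$ and $v(Q')$. Residuals of sup norm at most $\iota/2$ therefore implement line 2 of Algorithm 1.

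To obtain such residuals, minimize
$$\tau_\psi\log\sum_b\exp\big((Q^\top\mu)_b/\tau_\psi\big)-\tau_\phi H(\mu)$$
over the simplex. Relative to $-H$, this function is $\tau_\phi$-strongly convex and $L$-smooth with $L=\tau_\phi+R^2/\tau_\psi$. Entropic mirror descent from the uniform distribution has gap at most $L(1-\tau_\phi/L)^j\log A$ after $j$ steps (Lu et al., 2018, Theorem 3.1). By Pinsker's inequality, $\|\mu-\mu^*\|_1$ also decays geometrically. Taking $\psi=Q^\top\mu/\tau_\psi$ and $\phi=-Q\,\mathrm{sm}(\psi)/\tau_\phi$ gives residuals of size $O(\|\mu-\mu^*\|_1)$.

## Appendix C. Proofs in Section 3

### C.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We work at one state. The first claim follows from Lemma B.1. Put $\delta=\|Q-Q'\|_\infty$. The box of radius $R$ is convex, so the first claim and (4) give
$$\|\mu-\mu'\|_1\le\chi\delta,\qquad\|\nu-\nu'\|_1\le\chi\delta .$$
This proves the bound for $\Pi$. By (4), it also gives $\|\mathcal M-\mathcal M'\|_{\infty\to\infty}\le(1+3R\chi)\delta$. Now use (6) and the identity $\mathcal M^{-1}-\mathcal M'^{-1}=\mathcal M^{-1}(\mathcal M'-\mathcal M)\mathcal M'^{-1}$ to get
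$$\|(D\theta(Q)-D\theta(Q'))E\|_\infty\le\chi^2(1+3R\chi)\delta+\chi\cdot\chi\delta.\qquad∎$$

*Proof of Lemma 2.* We have $\|v(Q)\|_\infty\le\|Q\|_\infty+\tau_\phi\log A+\tau_\psi\log B$. The Shapley equation then gives $\|Q^*\|_\infty\le R-1$.

By Lemma 1 and duality, $D\theta(Q)^\top$ has norm at most $K_1$ from $\ell_2$ to $\ell_1$. In that norm it is $K_2$-Lipschitz in $Q$, where $K_2=K_1\chi(2+3R\chi)$. The adjoint equation gives $\|w^*\|_1\le\Gamma K_1C_f=W$.

On the stated domain $\|w\|_1\le NW$. The product rule gives the following Lipschitz constants.

| Map | in $x$ | in $Q$ | in $w$ |
|---|---|---|---|
| $\theta$ | – | $K_1$ | – |
| $\mathcal T$ | $C_r$ | $\gamma$ | – |
| $\mathcal U$ | $K_1L_f$ | $K_2C_f+K_1^2L_f+2\chi NW$ | $\gamma$ |
| $\mathcal G$ | $L_f+NWL_r$ | $K_1L_f$ | $C_r$ |

Let $M_0$ be the maximum of $1$ and these entries. By contraction, $Q^*$ is $\Gamma M_0$-Lipschitz, and $w^*$ is Lipschitz with constant $\Gamma M_0(1+\Gamma M_0)\le2\Gamma^2M_0^2$. By Proposition 1, $\nabla F$ is $4\Gamma^2M_0^3$-Lipschitz. Take $M=\max\{4\Gamma^2M_0^3,R,W\}$. ∎

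### C.2 Proof of Lemma 3

All iterates lie in the domain of Lemma 2. Define
$$q_t=\|Q_t-Q^*(x_t)\|_\infty,\qquad\omega_t=\|w_t-w^*(x_t)\|_1,\qquad m_t=\|x_{t+1}-x_t\|,$$
$$h_t=\|\ell_t-\nabla F(x_t)\|,\qquad e_t=e^L_t+e^U_t+\iota .$$

**Tracking.** Clipping leaves $Q^*(x_t)$ and $w^*(x_t)$ unchanged. Contraction and Lemma 2 therefore give
$$\|Q_{t+1}-Q^*(x_t)\|_\infty\le\gamma q_t+e_t,\qquad\|w_{t+1}-w^*(x_t)\|_1\le\gamma\omega_t+M(q_t+e_t). \tag{7}$$
Since $Q^*$ and $w^*$ are $M$-Lipschitz,
$$q_{t+1}\le\gamma q_t+e_t+Mm_t,\qquad\omega_{t+1}\le\gamma\omega_t+M(q_t+e_t+m_t).$$
Let $E=1+|e|$ and $Z=E+|m|$. Each of $q_0,\omega_0,\Gamma$ is at most $M$, so (5) yields
$$|q|\le M^2Z,\qquad|\omega|\le M^2(Z+|q|)\le2M^4Z .$$
By Proposition 1, $h_t\le M(q_t+\omega_t)+e_t$. Hence $|h|\le4M^5Z$.

**Movement.** By (7),
$$\|Q_{t+1}-Q_t\|_\infty\le2q_t+e_t,\qquad\|w_{t+1}-w_t\|_1\le2\omega_t+M(q_t+e_t).$$
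It follows that $D_t\le m_t+5Mq_t+3Me_t+2\omega_t$, and so $|D|\le13M^4Z$. Also $\|\theta_t-\theta^*(x_t)\|\le Mq_t$. Therefore
$$\sum_{t<T}\big(\|\theta_t-\theta^*(x_t)\|^2+D_t^2\big)\le170M^{10}Z^2. \tag{8}$$

**Descent.** The function $F$ is $M$-smooth and $\eta\le1/(2M)$, so
$$F(x_{t+1})\le F(x_t)-\frac\eta2\|\nabla F(x_t)\|^2-\frac{m_t^2}{4\eta}+\frac\eta2h_t^2 .$$
Sum over $t$ and multiply by $2/\eta$. Using $Z^2\le2(E^2+|m|^2)$, we obtain
$$\sum_{t<T}\|\nabla F(x_t)\|^2+72M^{10}|m|^2\le24M^5\Delta+32M^{10}(E^2+|m|^2).$$
Move the terms in $|m|^2$ to the left and add $40M^{10}E^2$ to both sides. This gives
$$\sum_{t<T}\|\nabla F(x_t)\|^2+20M^{10}Z^2\le24M^5\Delta+72M^{10}E^2 .$$
By (8), the left side of Lemma 3 is at most $9(24M^5\Delta+72M^{10}E^2)$. The lemma follows from
$$E^2\le2+6\sum_{t<T}\big[(e^L_t)^2+(e^U_t)^2+\iota^2\big].\qquad∎$$

### C.3 Analysis of the Estimators

Let $Y=\sum_{t<T}\mathbb ED_t^2$. This quantity is finite. Indeed, $Q_t$ and $w_t$ are bounded, $\nabla f$ grows at most linearly, the noise has bounded variance, and $\beta_t\ge\epsilon^{1/4}$. By induction, every $x_t$ and $g_t$ has a finite second moment.

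Call an error sequence $(e_t)$ *admissible* if
$$\sum_{t<T}\mathbb Ee_t^2\le\zeta(T\epsilon+Y).$$

**Lemma C.1.** *Suppose that, given the past, $X_t(\xi)$ has variance at most $\sigma_0^2$ and $X_t(\xi)-X_{t-1}(\xi)$ has variance at most $L_0^2D_{t-1}^2$. Then the recursive estimator satisfies*
$$\sum_{t<T}\mathbb E\|\hat X_t-X_t\|^2\le\frac{T\sigma_0^2}n+\frac{kL_0^2}{n'}\,Y.$$

*Proof.* Let $t_0$ be the largest multiple of $k$ with $t_0\le t$. From time $t_0$ on, the error is a sum of martingale differences. Hence
$$\mathbb E\|\hat X_t-X_t\|^2\le\frac{\sigma_0^2}n+\frac{L_0^2}{n'}\sum_{j=t_0}^{t-1}\mathbb ED_j^2 .$$
Each index $j$ occurs for at most $k$ values of $t$. ∎

**Lemma C.2.** *Let $\bar R=2R+NW$, $n=\lceil2SN\bar R^2/(\zeta\epsilon)\rceil$ and $n'=\lceil2SNk/\zeta\rceil$. Then $(e^L_t)$ is admissible in both versions of Step 1. A sweep uses at most $AB(1+\log N)/\delta_\rho$ transitions in expectation.*

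*Proof.* Each triple starts an episode with probability at least $\delta_\rho/(AB)$. When $j$ triples are still missing, the expected wait for a new one is at most $AB/(j\delta_\rho)$. Summing over $j$ bounds the cost of a sweep.

In both versions, $\|V_t\|_\infty+\|w_t\|_1\le\bar R$.

*Stored kernel.* Every row of $\hat P-P$ has $\ell_1$ norm at most $\sqrt S\|\hat P-P\|_F$. Thus
$$e_t^L\le\sqrt S\,\bar R\,\|\hat P-P\|_F$$
holds pathwise, however the iterates depend on $\hat P$. Since $\mathbb E\|\hat P-P\|_F^2\le N/n$, we get $\mathbb E(e_t^L)^2\le\zeta\epsilon$.

*Model-free.* For any $(V,w)$,
$$\|(\tilde PV,\tilde P^\top w)\|^2\le N(\|V\|_\infty+\|w\|_1)^2 .$$
By linearity, Lemma C.1 applies with $\sigma_0^2=N\bar R^2$ and $L_0^2=N$. Admissibility follows from $(e^L_t)^2\le2S\|\hat X_t-X_t\|^2$. ∎

**Lemma C.3.** *In each case of Assumption 3, the parameters given below make $(e^U_t)$ admissible. If moreover $Y\le T\epsilon$, then the expected number of UL samples is as stated in Theorem 1.*

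*Proof.* **Case (A).** Use batches of size $1+\lfloor\sigma^2/(\zeta\epsilon)\rfloor$. Then $\mathbb E(e_t^U)^2\le\zeta\epsilon$, and the count is $T$ times the batch size.

**Case (B).** In (3), take $\alpha=\zeta/(5(1+L_2))$, and let $\bar G_t$ have batch size $n_t=1+\lfloor\beta_t\sigma^2/(\alpha^2\epsilon)\rfloor$. Let $\tilde z_t$ be the query point. The quantities $\beta_t$, $n_t$ and $\tilde z_t$ are all determined before the batch is drawn. The error $\varepsilon_t=g_t-\nabla f(z_t)$ satisfies
$$\varepsilon_t=(1-\beta_t)\varepsilon_{t-1}+\varrho_t+\beta_t\big(\bar G_t(\tilde z_t)-\nabla f(\tilde z_t)\big),$$
where
$$\varrho_t=(1-\beta_t)\nabla f(z_{t-1})+\beta_t\nabla f(\tilde z_t)-\nabla f(z_t).$$
We have $z_t=(1-\beta_t)z_{t-1}+\beta_t\tilde z_t$. So the linear terms cancel when $\nabla f$ is expanded at $z_t$, and
$$\|\varrho_t\|\le\frac{L_2(1-\beta_t)}{2\beta_t}\|z_t-z_{t-1}\|^2 .$$
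If $\beta_t=1$, then $\varrho_t=0$. Otherwise $\|z_t-z_{t-1}\|\le\alpha\epsilon^{1/4}\beta_t$. Since $\alpha L_2\le1$, in both cases $\|\varrho_t\|\le\beta_t\alpha\sqrt\epsilon$. By convexity,
$$\|(1-\beta_t)\varepsilon_{t-1}+\varrho_t\|^2\le(1-\beta_t)\|\varepsilon_{t-1}\|^2+\beta_t\alpha^2\epsilon .$$
The noise term is conditionally centered, with variance at most $\beta_t^2\sigma^2/n_t\le\beta_t\alpha^2\epsilon$. Using the deterministic bound $\beta_t\ge\epsilon^{1/4}$, we obtain
$$\mathbb E\|\varepsilon_t\|^2\le(1-\epsilon^{1/4})\,\mathbb E\|\varepsilon_{t-1}\|^2+2\alpha^2\epsilon\,\mathbb E\beta_t,$$
with the convention $\varepsilon_{-1}=0$. Summing over $t$ gives
$$\sum_{t<T}\mathbb E\|\varepsilon_t\|^2\le2\alpha^2\epsilon^{3/4}\sum_{t<T}\mathbb E\beta_t. \tag{9}$$
Next, $\|z_t-z_{t-1}\|\le D_{t-1}\le(\epsilon+D_{t-1}^2)/(2\sqrt\epsilon)$ and $\beta_0=1\le T\epsilon^{1/4}$. Since $\alpha\le1$,
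$$\sum_{t<T}\mathbb E\beta_t\le2T\epsilon^{1/4}+\frac{T\epsilon+Y}{2\alpha\epsilon^{3/4}}\le\frac{5(T\epsilon+Y)}{2\alpha\epsilon^{3/4}}. \tag{10}$$
By (9) and (10), the total squared error is at most $5\alpha(T\epsilon+Y)\le\zeta(T\epsilon+Y)$. If $Y\le T\epsilon$, then (10) also gives
$$\sum_{t<T}\mathbb En_t\le T\big(1+5\sigma^2\alpha^{-3}\epsilon^{-3/4}\big)=O(\epsilon^{-1}+\sigma^2\epsilon^{-7/4}).$$

**Case (C).** Apply Lemma C.1 with restart batches of size $1+\lfloor\sigma^2/(\zeta\epsilon)\rfloor$ and difference batches of size $1+\lfloor k\bar L^2/\zeta\rfloor$. There are $\lceil T/k\rceil$ restarts, so the count is $O((1+\sigma^2)\epsilon^{-3/2})$.

**Case (D).** Draw $n_U$ samples from each of the $l$ distributions in $P'$. Let $\hat f$ be the objective with $P'$ replaced by its empirical version $\hat P'$, and put $g_t=\nabla\hat f(z_t)$.

The product of simplices is compact and convex, so each $\Lambda_j$ and its gradient are Lipschitz there. The costs, their gradients and the softmax Jacobian are bounded. Hence there is a constant $C_D$ with
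$$\sup_z\|\nabla\hat f(z)-\nabla f(z)\|\le C_D\|\hat P'-P'\|.$$
Since $\mathbb E\|\hat P'-P'\|^2\le l/n_U$, the choice $n_U=1+\lfloor lC_D^2/(\zeta\epsilon)\rfloor$ suffices. ∎

### C.4 Proof of Theorem 1

Let $X=\sum_{t<T}\mathbb E[\|\nabla F(x_t)\|^2+\|\theta_t-\theta^*(x_t)\|^2]$. Take expectations in Lemma 3 and apply Lemmas C.2 and C.3. Since $K\zeta=1/8$ and $K(1+\Delta)\le T\epsilon/4$,
$$X+Y\le\frac{T\epsilon}4+\frac{T\epsilon+Y}4+\frac{T\epsilon}8 .$$
As $Y$ is finite, this gives $X+\frac34Y\le\frac58T\epsilon$. Hence $X\le T\epsilon$ and $Y\le T\epsilon$. The first inequality is the convergence claim. The second gives the UL counts by Lemma C.3.

The stored-kernel version uses $n+T=O(\epsilon^{-1})$ sweeps. The model-free version uses at most $\lceil T/k\rceil n+Tn'+T=O(\epsilon^{-3/2})$ sweeps. Lemma C.2 converts sweeps into transitions. ∎

### C.5 Proof of Theorem 2

**Part 1.** Take states $\{0,1,2\}$, $A=2$, $B=1$, $\gamma=1/2$ and $\tau_\phi=\tau_\psi=1$. Let $\rho(0)=\delta_\rho$, and split the remaining mass equally between states 1 and 2.

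- States 1 and 2 are absorbing, with rewards $\sin x$ and $0$ under every action.
- At state 0, action 1 has reward $\cos x$. It leads to state 1 with probability $p$, and to state 2 otherwise.
- At state 0, action 2 has reward $0$ and leads to state 2.

Let $f(x,\theta)=\mu_0(2)$, the probability of action 2 at state 0. This known function belongs to all four cases.

We have $V^*(1)-V^*(2)=2\sin x$. With $\varsigma$ the logistic function, it follows that
$$F_p(x)=\varsigma(\cos x+p\sin x),\qquad|F_p'(x)|\ge\tfrac17|p\cos x-\sin x|,$$
because $\varsigma'\ge1/7$ on $[-\sqrt2,\sqrt2]$.

Let $u=28\sqrt\epsilon\le1/4$ and $p_\pm=\frac12\pm u$. If $|\cos x|\ge1/2$, the two numbers $p_\pm\cos x-\sin x$ differ by at least $u$. Otherwise both have absolute value at least $\sqrt3/2-3/8>u/2$. Thus, for every $x$,
$$\max_\pm|F'_{p_\pm}(x)|\ge u/14=2\sqrt\epsilon .$$
By Markov's inequality, the event $\{|F'_{p_-}(\hat x)|<2\sqrt\epsilon\}$ has probability at least $3/4$ under $p_-$ and at most $1/4$ under $p_+$. By Pinsker's inequality, the laws of the two transcripts have KL divergence at least $1/2$.

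Let $\bar n$ be the expected number of episodes under $p_-$, which we may assume finite. The instances differ only in the successor of action 1 at state 0. That state occurs only at the start of an episode, and it does so with probability $\delta_\rho$. By the chain rule and Wald's identity, the divergence is at most
$$\delta_\rho\bar n\,\mathrm{kl}(p_-,p_+)\le\delta_\rho\bar n\,\frac{4u^2}{p_+(1-p_+)}\le22\,\delta_\rho\bar n\,u^2 .$$
Therefore $\bar n\ge1/(44\cdot28^2\,\delta_\rho\epsilon)$.

**Part 2.** These three exponents are known for single-level problems (Arjevani et al., 2020, 2023). We check that the hard instances can be made globally Lipschitz, as Zheng et al. require. We use the following result from Sections 3–4 of Arjevani et al. (2023). The Hessian bound for the same function is from Carmon et al. (2020).

*There is a numerical constant $c_0$ with the following property. For every integer $m\ge4$ and every $p\in(0,1]$, there are a dimension $d$ and a random function $\Psi(x)=\Psi_0(x)+\|x\|^2/10$ on $\mathbb R^d$, equipped with an unbiased gradient oracle, such that:*

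- *$\Psi_0(0)-\inf\Psi_0\le12m$ and $\|\nabla\Psi_0\|\le23\sqrt m$, and both $\nabla\Psi_0$ and $\nabla^2\Psi_0$ are $c_0$-Lipschitz;*
- *the oracle has variance at most $c_0^2/p$, and it is mean-squared smooth with $\bar L^2=c_0^2/p$;*
- *for any randomized algorithm that queries at most two points per seed, with probability at least $1/2$, all points queried with the first $n_0=\lfloor m/(4p)\rfloor$ seeds satisfy $\|\nabla\Psi\|\ge1/2$.*

Fix a smooth convex function $\kappa$ on $[0,\infty)$ that equals $t^2/10$ on $[0,1]$ and is affine on $[2,\infty)$. Put $R_0=230\sqrt m$ and
$$\tilde\Psi(x)=\Psi_0(x)+R_0^2\,\kappa(\|x\|/R_0).$$
On the ball of radius $R_0$ we have $\tilde\Psi=\Psi$. Outside it, $\|\nabla\tilde\Psi\|\ge R_0/5-23\sqrt m\ge1/2$. The difference $\tilde\Psi-\Psi$ is a known deterministic function, so oracles for the two functions simulate each other. The last property above therefore holds for $\tilde\Psi$.

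The gap of $\tilde\Psi$ at $0$ is at most $12m$, and its gradient is $O(\sqrt m)$ everywhere. The smoothness and oracle bounds persist up to numerical factors.

Take the game with one state, one action per player and zero reward. Let $j=1/2$, $1/4$ and $0$ in cases (A), (B) and (C), respectively. Set
$$p=\epsilon,\qquad m=\lceil\epsilon^{-1/2-j}\rceil,\qquad x_0=0,\qquad f(x,\theta)=8\epsilon^{1/2+j}\,\tilde\Psi(\epsilon^{-j}x).$$
Then $F=f$, and the constants scale as follows.

- The gap and the oracle variance are $O(1)$.
- The Lipschitz constant of $f$ is $O(\epsilon^{1/4-j/2})$, and that of $\nabla f$ is $O(\epsilon^{1/2-j})$. Both are $O(1)$.
- The Hessian is $O(\epsilon^{1/2-2j})$-Lipschitz, which is $O(1)$ in case (B).
- The oracle has $\bar L=O(\epsilon^{-j})$, which is $O(1)$ in case (C).

The other assumptions of Zheng et al. also hold. The policy floor is $1$, $J$ vanishes, and the penalized objective is constant in $\theta$.

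Suppose the algorithm uses at most $n_0/4$ seeds in expectation on each of these instances. With probability at least $3/4$, it uses fewer than $n_0$. Treat its output as one further query. Then $\|\nabla F(\hat x)\|\ge4\sqrt\epsilon$ with probability at least $1/4$. So $\mathbb E\|\nabla F(\hat x)\|^2\ge4\epsilon$ on some instance, which is a contradiction.

Finally, $n_0=\Omega(\epsilon^{-3/2-j})$, which gives the three stated bounds. ∎
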